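# What newcomers cost in linear contextual bandits with paid observations

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear contextual bandits with paid observations, feedback bought from one user improves the decisions made for all of them. We ask what regret, observation costs included, can be promised to each present user whoever else joins. We call the sum of these promises the *durable regret* and determine its minimax order. Against an adversary, for users making $N$ visits, it is $\sqrt d\,(cK)^{1/3}N^{2/3}$ up to a factor $(\log K)^{1/3}$, compared with $(cKd)^{1/3}N^{2/3}$ for a fixed audience. In the stochastic regime with a constant gap, a fixed audience admits regret polynomial in $d$ and $\log T$. The durable regret is instead $\exp\big((1+o(1))\sqrt{2\log d\,\log T}\big)$ when $\log d\ll\log T\le d^{o(1)}$. Thus in both regimes the best regret guarantees require letting newcomers harm an existing user.

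## 1. Introduction

Contextual bandits model a service that learns while serving a stream of users. In the linear model, each user has a context in $\mathbb R^d$, and each of the $K$ arms has a loss that is linear in that context. Baudry et al. (2026) study the case where seeing the loss of an arm costs $c$. They give Best-of-Both-Worlds (BoBW) algorithms, with regret of order $T^{2/3}$ against an adversary and polylogarithmic regret in stochastic environments.

In their motivating example, recommendation, the cost is the annoyance of being asked for a rating. It falls on the person who is asked, while the information benefits everyone. A user therefore cares about her own regret: her bad recommendations plus the questions that she has to answer.

Now let the service open to a new group. The existing users visit as often as before, and the same linear model fits everybody. One would expect the newcomers only to help, since they are more people to ask. *Can a good algorithm ensure that they do no harm? If not, what can it promise to its present users?*

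We show that harm is unavoidable and find the best promises. The table gives the leading terms, omitting $\log K$ in the first row and fixing $c$, $K$ and the gap in the second.

| Regime | Fixed audience | Whoever joins |
|---|---|---|
| Adversarial | $d^{1/3}(cK)^{1/3}N^{2/3}$ | $d^{1/2}(cK)^{1/3}N^{2/3}$ |
| Stochastic | $\mathrm{poly}(d,\log T)$ | $\exp\big((1+o(1))\sqrt{2\log d\log T}\big)$ |

The harm is indirect. A user relies on the answers of people who resemble her. Newcomers may resemble those people without resembling her. An efficient algorithm then spreads the questions over the larger group, and the information that she needs is no longer collected.

### 1.1. Detailed literature review

**Bandits with paid observations.** Seldin et al. (2014) introduced the non-contextual problem, whose minimax regret is $(cK)^{1/3}T^{2/3}$ up to $(\log K)^{1/3}$. Tsuchiya & Ito (2024) gave a BoBW algorithm for it. With linear contexts, the revised version of Baudry et al. (2026) attains $(cKd)^{1/3}T^{2/3}$ up to logarithms, which is the right order already for $d$ orthogonal contexts. These bounds are averages over one fixed context distribution.

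**Externalities of exploration.** The closest question is that of Raghavan et al. (2018), under ordinary bandit feedback. They show that adding a majority can raise the minority's regret under LinUCB from $O(1)$ to $\Omega(\sqrt T)$. They also show that no algorithm always matches the better of LinUCB run with and without the majority. Their example gives different users access to different actions. Here every user can be asked about every arm, and the obstruction comes from dimension. Jung et al. (2020) study free riding on the exploration of others.

**Lewis weights.** Our observation rule generalizes the change of density of Lewis (1978), in the determinant formulation of Cohen & Peng (2015). See Jambulapati et al. (2024) for related weights beyond power functions. Cohen & Peng (Lemma 5.6) prove that adding rows raises an $\ell_p$ Lewis weight by a factor of at most $d^{p/2-1}$ when $p>2$. Lemma 4.4 is an analogue for general response curves. Woodruff & Yasuda (2023) avoid this non-monotonicity by fixing the order of the rows. These results concern particular weights, whereas our lower bounds cover every algorithm.

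**Cost sharing.** The requirement that nobody's share rise when others join is called cross-monotonicity (Moulin & Shenker, 2001). From Immorlica et al. (2008) we borrow the idea of bounding a share by placing its owner in a symmetric subpopulation.

## 2. Problem Definition

**Interaction protocol.** Fix $d,K,T\ge2$ and $c>0$. A *population* is a nonzero, finitely supported measure $\nu$ on $\mathbb R^d\setminus\{0\}$ with mass $|\nu|\le1$. Round $t\le T$ proceeds as follows.

1. With probability $\nu(x)$, independently of the past, a user with context $X_t=x$ arrives. With probability $1-|\nu|$ the round is idle.
2. If a user arrives, the learner picks an arm $A_t\in[K]$ and a set $O_t\subseteq[K]$.
3. The user suffers $\langle X_t,\theta_{t,A_t}\rangle+c|O_t|$, and the learner sees $Y_{t,a}$ for $a\in O_t$.

The expected number of visits is $N=|\nu|T$, and $|\nu|=1$ is the usual protocol. Adding newcomers means replacing $\nu$ by some $\nu'\ge\nu$. They fill idle rounds and take no visits away from anyone.

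**Assumptions.** An *environment* $\mathcal E$ fixes the vectors $\theta_{t,a}$ and the feedback laws in advance. Given $X_t=x$, the vector $(Y_{t,a})_a\in[-1,1]^K$ has means $\langle x,\theta_{t,a}\rangle$ and is independent of the past and of the learner's choices. The learner knows $T$ and the population that it serves, and an *algorithm* may depend on them arbitrarily. We make no norm or eigenvalue assumptions. Matrices are inverted on the span $V$ of the support.

**Adversarial regime.** Every environment is allowed.

**Stochastic regime.** For $\Delta\in(0,1/4]$, an environment is *$\Delta$-stochastic* if $\theta_{t,a}=\theta_a$ for all $t$, and at each context of the support one arm beats all others by at least $\Delta$.

**Individual and durable regret.** The regret of a context $x$ in the support is

$$r(\nu,\mathcal E,x)=\sum_{t=1}^T\mathbb E\big[\langle x,\theta_{t,A_t}\rangle+c|O_t|\ \big|\ X_t=x\big]-\min_a\sum_{t=1}^T\langle x,\theta_{t,a}\rangle .$$

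Its integral against $\nu$ is the *usual regret*. Let $r_\nu(x)\ge0$ be its supremum over the environments of the regime, with $\sup\emptyset=0$. This is what the algorithm can promise to $x$ when the audience is $\nu$. The best promise that survives all additions is $\bar r_\nu(x)$, where

$$\bar r_\nu(x)=\sup_{\nu'\ge\nu}r_{\nu'}(x),\qquad R(\nu)=\int r_\nu\,d\nu,\qquad \bar R(\nu)=\int\bar r_\nu\,d\nu. \tag{1}$$

We call $\bar R$ the *durable regret*. The usual regret is at most $R$. If newcomers never multiply any $r_\nu(x)$ by more than $\kappa$, then $\bar R\le\kappa R$.

**Additional definitions.** Let $\mathbb H=\{y:\langle y,e_1\rangle=1\}$. For populations in $\mathbb H$, let $\mathcal E_1$ be the environment with $\theta_1=-2\Delta e_1$ and $\theta_a=0$ for $a\ge2$, and with independent additive noise of density $\varphi(s)=4\cos^2(2\pi s)$ on $[-\frac14,\frac14]$. In $\mathcal E_1$, arm 1 is best for everybody. Logarithms are natural, and $\lesssim$ hides universal constants.

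## 3. Algorithms

Both algorithms question a user with a probability that increases with the uncertainty at her context. That uncertainty depends on who else is questioned, so the rule is a fixed point.

**Observation probability.** A *response curve* is a continuous nondecreasing function $\psi:[0,\infty)\to[0,1]$ that is positive on $(0,\infty)$. For $\lambda>0$, the *$(\psi,\lambda)$-design* of $\nu$ solves

$$\Sigma=\int\psi(w(y))\,yy^\top d\nu(y),\qquad w(x)^2=x^\top(\lambda\Sigma)^{-1}x. \tag{2}$$

Lemma A.1 constructs the solution. We call $w(x)$ the *width* of $x$. Taking a trace gives

$$\lambda\int\psi(w)\,w^2\,d\nu=\dim V\le d. \tag{3}$$

To *run the design* is to draw $B_t\sim\mathrm{Bernoulli}(\psi(w(X_t)))$, and to observe all arms if $B_t=1$ and none otherwise.

**Estimation of the linear losses.** We use $\hat\theta_{t,a}=B_t\Sigma^{-1}X_tY_{t,a}$, set to zero on idle rounds. For $x\in V$, conditionally on the past,

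$$\mathbb E\langle x,\hat\theta_{t,a}\rangle=\langle x,\theta_{t,a}\rangle,\qquad \mathbb E\max_a\langle x,\hat\theta_{t,a}\rangle^2\le x^\top\Sigma^{-1}x=\lambda w(x)^2. \tag{4}$$

**Sampling distribution.** Against an adversary we run exponential weights separately at each context, following Neu & Olkhovskaya (2020).

> **Algorithm 1 (adversarial regime).** Run the design with $\psi(u)=\min\{1,u/(cK)\}$ and $\lambda=T/\log K$. At context $x$, play arm $a$ with probability proportional to $\exp\big(-\eta(x)\sum_{s<t}\langle x,\hat\theta_{s,a}\rangle\big)$, where $\eta(x)=\sqrt2/(\lambda w(x))$.

In the stochastic regime we play greedily, using median-of-means estimates (see Lugosi & Mendelson, 2019) and a guess $\delta$ of the unknown gap.

> **Algorithm 2 (stochastic regime).** The input is a response curve with $\psi(1)=1$. Set $J=\lceil8\log(KdT^2)\rceil$ and $(\delta,n)=(1,1)$. Repeat until round $T$:
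>
> 1. Run the design with $\lambda=n\delta^2/(64d)$ for $J$ batches of $n$ rounds. Play greedily for the latest estimates, which are initially zero.
> 2. For each arm, take the coordinatewise median of the $J$ batch means of $\Sigma^{1/2}\hat\theta_{t,a}$, in an orthonormal basis of $V$. Multiply by $\Sigma^{-1/2}$ to obtain the new estimate $\tilde\theta_a$.
> 3. Test whether, at every $x$ in the support with $w(x)<1$, one arm's estimated loss beats all others by more than $\delta/2$. If so, double $n$. Otherwise halve $\delta$ and reset $n=1$.

**Response curve.** A steep curve saves observations, but it magnifies any increase of width caused by newcomers. For a fixed audience we use the steep curve $\psi_0(u)=\min\{1,u\}^{\log T}$. For durable regret we use

$$\psi_1(u)=\min\Big\{1,\ \frac1T\exp\frac{(\ell+2\log u)_+^2}{2\log(d+1)}\Big\},\qquad \ell=\sqrt{2\log(d+1)\log T},$$

with $\psi_1(0)=1/T$.

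**Computation.** Each design is one concave maximization over $d\times d$ matrices. Neither algorithm needs to know which users are newcomers.

## 4. Regret Analysis

**Theorem 4.1.** *In the adversarial regime, Algorithm 1 satisfies, for every population,*

$$R(\nu)\le3\,d^{1/3}(cK\log K)^{1/3}N^{2/3}+3\sqrt{dN\log K},$$

$$\bar R(\nu)\le3\,d^{1/2}(cK\log K)^{1/3}N^{2/3}+3\sqrt{dN\log K}.$$

*Conversely, if $T\ge64\,cK\,d^{\log d}$, then for every algorithm some population of mass at least $d^{-\log d}$ has*

$$\bar R(\nu)\gtrsim d^{1/2}(cK)^{1/3}N^{2/3}.$$

The two upper bounds coincide as $c\to0$, so the separation is due to the price of feedback.

For the stochastic regime, we consider the limit

$$c,K,\Delta\text{ fixed},\qquad d\to\infty,\qquad \frac{\log T}{\log d}\to\infty,\qquad\log T=d^{o(1)}. \tag{5}$$

**Theorem 4.2.** *In the $\Delta$-stochastic regime, put $\Gamma=(1+cK)\Delta^{-2}\log^2(KdT)$. For every population, Algorithm 2 satisfies*

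$$R(\nu)\lesssim d^2\,\Gamma\ \text{ with the curve }\psi_0,\qquad \bar R(\nu)\lesssim d^{5/2}\,\Gamma\,e^{\ell}\ \text{ with the curve }\psi_1.$$

*Conversely, let $q\ge9$ and $L\ge1$ be integers with $d\ge5qL^2\log q$ and $T\Delta^3\ge cKq^{L(L+3)/2}$. Then every algorithm has*

$$\sup_\nu\bar R(\nu)\gtrsim\frac{q^L}{L}\cdot\frac{cK}{\Delta^2}.$$

*In particular, in the limit (5),*

$$\inf_{\text{algorithms}}\ \sup_\nu\bar R(\nu)=\exp\Big((1+o(1))\sqrt{2\log d\,\log T}\Big).$$

This rate exceeds every polynomial in $d$ and $\log T$, and is below every power of $T$. The lower bound holds even if $\Delta$ is known, while Algorithm 2 does not use $\Delta$.

**Corollary 4.3 (harm is unavoidable).**

*(a) In the adversarial regime, let $T\ge64\,cK\,d^{\log d}$. Suppose that $R(\nu)\le A(cKd)^{1/3}N^{2/3}$ for all $\nu$, and that $r_{\nu'}\le\kappa r_\nu$ on the support of $\nu$ whenever $\nu\le\nu'$. Then $\kappa\gtrsim d^{1/6}/A$. If $cK\ge1$, Algorithm 1 achieves $A=3(\log K)^{1/3}$ and $\kappa=5d^{1/6}$.*

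*(b) In the limit (5), suppose that an algorithm has usual regret $(d\log T)^{O(1)}$ for all populations and all $\Delta$-stochastic environments. Then there are $\nu\le\nu'$ in $\mathbb H$ and a context $x$ in the support of $\nu$ with*

$$r(\nu',\mathcal E_1,x)>\exp\Big((1-o(1))\sqrt{2\log d\log T}\Big)\;r(\nu,\mathcal E_1,x).$$

Part (b) covers every BoBW algorithm whose stochastic bound is polynomial in $d$ and $\log T$ uniformly over populations. The harm occurs in an environment where all users, old and new, have the same losses.

*Proof sketch.* The upper bounds follow from a limit on how much newcomers can increase a width.

**Lemma 4.4.** *Let $w,w'$ be the widths of the $(\psi,\lambda)$-designs of $\nu\le\nu'$, and let $x$ be in the support of $\nu$. There is a linear form $h$ with $h(x)=w'(x)$ and $\lambda\int\psi(|h|)h^2\,d\nu\le1$. Moreover $w'(x)\le\sqrt{d+1}\,w(x)$. For the curve of Algorithm 1, $w'(x)\le\sqrt2\,d^{1/6}w(x)$.*

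For the lower bounds, call $(z,v)$ a *peak* of a population $\nu$ in $\mathbb H$ if $\nu(z)>0$, $\langle z,v\rangle=1$, and $|\langle y,v\rangle|\le1/3$ at every other point $y$ of the support. To serve $z$, somebody must pay for information in direction $v$.

**Lemma 4.5.** *Let $\gamma=10^{-6}$, let $(z,v)$ be a peak of $\nu$, and put $E=\min\{cK/\Delta^2,\ \nu(z)T\Delta\}$. If*

$$\int r(\nu,\mathcal E_1,y)\langle y,v\rangle^2d\nu(y)\le\gamma E,$$

*then $r(\nu,\mathcal E,z)\ge T\Delta/2$ for some $\Delta$-stochastic $\mathcal E$. Consequently, in either regime, $\int r_\nu(y)\langle y,v\rangle^2d\nu(y)\ge\gamma E$.*

The main step shows that small durable promises can leave nobody to pay. An *$(n,\mu)$-code* is a set of $n$ unit vectors whose pairwise inner products lie in $[-\mu,\mu]$.

**Lemma 4.6.** *Let $r_\nu(x)$ be any bounded nonnegative function of a population in $\mathbb H$ and a point of its support. Define $\bar R$ by (1), with $\nu'$ in $\mathbb H$. Let $L\ge0$. For $1\le k\le L$, suppose that $\mathbb R^{d_k}$ contains an $(n_k,\mu_k)$-code, where $n_k\ge2$, $\mu_k\le1/3$ and $1+\sum_kd_k\le d$. Put*

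$$m_k=\prod_{i\le k}n_i,\qquad\rho_k=\prod_{i\le k}\mu_i,\qquad\Psi_k=\sup\Big\{\bar R(\nu):\frac1{m_L}\le|\nu|\le\frac{m_k}{m_L}\Big\}.$$

*Then some population $\nu$ has a peak $(z,v)$ with $\nu(z)=1/m_L$ and*

$$\int r_\nu(y)\langle y,v\rangle^2d\nu(y)\le\sum_{k=1}^L\frac{2\rho_{k-1}^2}{n_k}\Psi_k+\rho_L^2\Psi_L. \tag{6}$$

The population is built in generations, starting from $z$. Generation $k$ makes generation $k-1$ look like one of $n_k$ interchangeable groups, so the latter is promised about a $1/n_k$ share of their total regret. Each generation is closer to orthogonal to $v$ than the one before. An algorithm might recognize the older group from its coordinates, and we prevent this with a random change of basis. Comparing (6) with Lemma 4.5, for two choices of codes, gives the two lower bounds. Full proofs are in the appendices. ∎

## 5. Discussion

When feedback is paid for, minimizing regret conflicts with protecting existing users from newcomers. We found the size of this conflict up to $(\log K)^{1/3}$ in the adversarial regime, and up to $1+o(1)$ in the exponent in the stochastic regime.

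Our upper bounds use a different algorithm in each regime. Whether one BoBW algorithm attains both durable rates remains open. We also assume that the horizon and the population are known. Finally, the hard populations contain rare contexts and may be degenerate or badly conditioned. Better promises may be possible when all audiences are well conditioned.

## Impact Statement

This work is theoretical. It suggests that services which solicit feedback should monitor the burden on individual users as their audience grows, since a good average can hide a large increase for some of them.

## References

Baudry, D., Boyer, N., and Rebeschini, P. Linear contextual bandits with paid observations. arXiv:2510.07424, revised version, 2026. Earlier title: Best-of-Both Worlds for linear contextual bandits with paid observations.

Cohen, M. B. and Peng, R. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015. Lemma numbers refer to arXiv:1412.0588.

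DeVore, R. Deterministic constructions of compressed sensing matrices. *J. Complexity*, 2007.

Følner, E. On groups with full Banach mean value. *Math. Scand.*, 1955.

Immorlica, N., Mahdian, M., and Mirrokni, V. Limitations of cross-monotonic cost-sharing schemes. *ACM Trans. Algorithms*, 2008.

Jambulapati, A., Lee, J. R., Liu, Y. P., and Sidford, A. Sparsifying generalized linear models. *STOC*, 2024.

Jung, C., Kannan, S., and Lutz, N. Quantifying the burden of exploration and the unfairness of free riding. *SODA*, 2020.

Lewis, D. R. Finite dimensional subspaces of $L_p$. *Studia Math.*, 1978.

Lugosi, G. and Mendelson, S. Mean estimation and regression under heavy-tailed distributions: a survey. *Found. Comput. Math.*, 2019.

Moulin, H. and Shenker, S. Strategyproof sharing of submodular costs: budget balance versus efficiency. *Economic Theory*, 2001.

Neu, G. and Olkhovskaya, J. Efficient and robust algorithms for adversarial linear contextual bandits. *COLT*, 2020.

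Raghavan, M., Slivkins, A., Vaughan, J. W., and Wu, Z. S. The externalities of exploration and how data diversity helps exploitation. *COLT*, 2018.

Seldin, Y., Bartlett, P., Crammer, K., and Abbasi-Yadkori, Y. Prediction with limited advice and multiarmed bandits with paid observations. *ICML*, 2014.

Tsuchiya, T. and Ito, S. A simple and adaptive learning rate for FTRL in online learning with minimax regret of $\Theta(T^{2/3})$ and its application to best-of-both-worlds. *NeurIPS*, 2024.

Woodruff, D. P. and Yasuda, T. Online Lewis weight sampling. *SODA*, 2023.

## A. Technical tools

**Lemma A.1.** *Equation (2) has a solution with $\Sigma$ positive definite on $V$.*

*Proof.* Let $\Phi(s)=\int_0^s\psi(\sqrt u)\,du$. It is convex and satisfies $\Phi(s)\ge\psi(1)(s-1)$. Let $C=\int yy^\top d\nu$, which is positive definite on $V$. For positive definite $S$ on $V$, the function

$$F(S)=\log\det S-\lambda\int\Phi(y^\top Sy)\,d\nu(y)$$

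is strictly concave and at most $\log\det S-\lambda\psi(1)\operatorname{tr}(SC)+\lambda$. It tends to $-\infty$ at the boundary of the cone and at infinity, so it has a unique maximizer. At the maximizer the gradient vanishes, which reads $S^{-1}=\lambda\int\psi(\sqrt{y^\top Sy})\,yy^\top d\nu$. Take $\Sigma=(\lambda S)^{-1}$. ∎

The next statement is the criterion of Følner (1955), applied to a solvable and hence amenable group.

**Lemma A.2.** *For every finite set $\mathcal S$ of real lower unitriangular $d\times d$ matrices and every $\varepsilon>0$, there is a finite nonempty set $\mathcal G$ of such matrices with $|\mathcal G\tau\setminus\mathcal G|\le\varepsilon|\mathcal G|$ for all $\tau\in\mathcal S$.*

We use it as in the Hunt–Stein argument in statistics, to make an arbitrary rule behave on average like an invariant one.

## B. Upper bounds

### B.1. Proof of Lemma 4.4

Let $\Sigma'$ be the design matrix of $\nu'$, and put $h(y)=y^\top(\lambda\Sigma')^{-1}x/w'(x)$. Then $h(x)=w'(x)$, and $|h|\le w'$ by Cauchy–Schwarz. Since $\psi$ is nondecreasing and $\nu\le\nu'$,

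$$\lambda\int\psi(|h|)h^2d\nu\le\lambda\int\psi(w')h^2d\nu'=1.$$

Cauchy–Schwarz on $V$ gives $h(x)^2\le w(x)^2\,\lambda\int\psi(w)h^2d\nu$. For $s\in(0,1]$, split this integral according to whether $|h|\le sw$. By (3),

$$\frac{w'(x)^2}{w(x)^2}\le s^2d+\lambda\int\psi(|h|/s)\,h^2d\nu .$$

With $s=1$ the right side is at most $d+1$. The curve of Algorithm 1 satisfies $\psi(u/s)\le\psi(u)/s$, so for it $s=d^{-1/3}$ gives $2d^{1/3}$. ∎

### B.2. Algorithm 1

Write $b=cK$. By Hoeffding's lemma, exponential weights with rate $\eta$ on arbitrary real loss vectors $g_t$ has regret at most $\eta^{-1}\log K+\frac\eta2\sum_t\|g_t\|_\infty^2$. Apply this to $g_t=(\langle x,\hat\theta_{t,a}\rangle)_a$ and take expectations using (4). The arms played at $x$ contribute at most

$$\frac{\log K}{\eta(x)}+\frac{\eta(x)}2\,T\lambda w(x)^2=\sqrt2\,Tw(x).$$

Observations contribute exactly $T\min\{b,w(x)\}$, which is the whole regret when all losses vanish. Hence

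$$T\min\{b,w(x)\}\le r_\nu(x)\le3Tw(x). \tag{7}$$

Suppose that $f\ge0$ and $\int\psi(f)f^2d\nu\le s$. Then $\int_{f>b}f^2d\nu\le s$ and $\int_{f\le b}f^3d\nu\le bs$. Hölder's inequality gives

$$\|f\|_{L_2(\nu)}\le\sqrt s+|\nu|^{1/6}(bs)^{1/3}. \tag{8}$$

By (3), this applies to $f=w$ with $s=d/\lambda$. The bound on $R$ follows from (7) and $\int w\,d\nu\le|\nu|^{1/2}\|w\|_{L_2(\nu)}$.

For $\bar R$, take $\nu'\ge\nu$ and the form $h$ of Lemma 4.4. With $C=\int yy^\top d\nu$, Cauchy–Schwarz and (8) give

$$w'(x)\le\|x\|_{C^{-1}}\|h\|_{L_2(\nu)}\le\|x\|_{C^{-1}}\Big(\lambda^{-1/2}+|\nu|^{1/6}(b/\lambda)^{1/3}\Big).$$

The right side does not depend on $\nu'$, and $\int\|x\|_{C^{-1}}d\nu\le\sqrt{d|\nu|}$. Applying (7) to $\nu'$ and integrating proves the bound on $\bar R$.

Finally, let $b\ge1$. A round costs at most $2+b\le3b$, so (7) improves to $r_\nu\le3T\min\{b,w\}$. Lemma 4.4 and the lower bound in (7) give $r_{\nu'}\le3\sqrt2\,d^{1/6}r_\nu$. Also $\min\{b,w\}^3\le b\,\psi(w)w^2$, so (3) and Hölder's inequality give $R(\nu)\le3(bd\log K)^{1/3}N^{2/3}$. This proves the last sentence of Corollary 4.3(a). ∎

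### B.3. Algorithm 2

**Accuracy.** Call one pass through steps 1–3 a phase, and condition on its past. By (4), each coordinate of $\Sigma^{1/2}\hat\theta_{t,a}$ has variance at most 1. A batch mean therefore errs by more than $2/\sqrt n$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-J/8}$.

Take a union bound over coordinates, arms and at most $T$ phases. With probability at least $1-1/T$, every completed phase satisfies

$$|\langle x,\tilde\theta_a-\theta_a\rangle|\le\sqrt\lambda\,w(x)\cdot2\sqrt{d/n}=\delta w(x)/4\qquad\text{for all }x\in V,\ a\in[K].$$

On this event, a passed test implies that the greedy arm is optimal at each context of the support with $w(x)<1$. The test also passes whenever $\delta\le\Delta$, so $\delta>\Delta/2$ throughout.

**Individual regret.** On this event, the pairs $(\delta,n)$ used are distinct and lie in the set $\mathcal I$ of pairs of powers of two with $\Delta/2<\delta\le1\le n\le T$. Let $w_{\delta,n}$ be the corresponding width, which is deterministic.

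At context $x$, observations in phase $(\delta,n)$ cost at most $cKJn\,\psi(w_{\delta,n}(x))$. Wrong arms cost at most $2J$ in phase $(\delta,1)$. In phase $(\delta,2n)$ they cost nothing unless $w_{\delta,n}(x)\ge1$, and hence at most $4Jn\,\psi(w_{\delta,n}(x))$. The failure event contributes at most $2+cK$. Thus, for every population,

$$r_\nu(x)\le2+cK+J\sum_{(\delta,n)\in\mathcal I}\Big(2+(4+cK)\,n\,\psi(w_{\delta,n}(x))\Big). \tag{9}$$

By Lemma 4.4, $\bar r_\nu(x)$ obeys the same bound with $\sqrt{d+1}\,w_{\delta,n}$ in place of $w_{\delta,n}$.

**Summing over users.** Suppose that $\alpha,\Lambda\ge1$ satisfy

$$\psi(\alpha u)\le\Lambda\big(u^2\psi(u)+1/T\big)\qquad\text{for all }u>0. \tag{10}$$

Then (3) gives $n\int\psi(\alpha w_{\delta,n})\,d\nu\le\Lambda(64d^2/\delta^2+1)$. So the right side of (9), with widths multiplied by $\alpha$, has integral $O(\Lambda d^2\Gamma)$.

The curve $\psi_0$ satisfies (10) with $\alpha=1$ and $\Lambda=e^2$, as one sees by separating $u\le1/e$ from $u>1/e$.

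For $\psi_1$, take $\alpha=\sqrt{d+1}$ and put $s=\ell+2\log u$. Multiplying $u$ by $\alpha$ adds $\log(d+1)$ to $s$. There are three cases.

- If $s\le0$, then $\psi_1(\alpha u)\le\alpha/T$.
- If $0<s\le\ell$, then $\psi_1(\alpha u)\le\alpha e^s\psi_1(u)=\alpha e^\ell u^2\psi_1(u)$.
- If $s>\ell$, then $u^2\psi_1(u)\ge1\ge\psi_1(\alpha u)$.

Hence (10) holds with $\Lambda=\sqrt{d+1}\,e^\ell$. This proves both upper bounds of Theorem 4.2. ∎

## C. Lower bounds

### C.1. Proof of Lemma 4.5

For $a\ge2$, let $\mathcal E_a$ be $\mathcal E_1$ with $\theta_a$ changed to $-3\Delta v$. In $\mathcal E_a$, arm $a$ is best at $z$ and arm 1 is best elsewhere, in both cases by at least $\Delta$. The feedback lies in $[-1,1]$ because $\Delta\le1/4$.

Let $S_a=9\Delta^2\sum_t\mathbb 1\{a\in O_t\}\langle X_t,v\rangle^2$. In $\mathcal E_1$, the regret of a context is at least its observation cost. The hypothesis therefore gives $\sum_{a\ge2}\mathbb E_1S_a\le9\gamma K$. Fix $a\ge2$ with $\mathbb E_1S_a\le18\gamma$. With $s_0=1/2560$, Markov's inequality gives $\mathbb P_1(S_a>s_0)\le1/8$.

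We have $\int((\sqrt\varphi)')^2=4\pi^2$. So the Hellinger affinity between $\varphi$ and its shift by $\xi$ is at least $1-2\pi^2\xi^2\ge1-20\xi^2$.

Stop the interaction just before any feedback that would take the running value of $S_a$ above $s_0$. When a budget $s$ remains, the laws of the rest of the stopped transcript under $\mathcal E_1$ and $\mathcal E_a$ have affinity at least $1-20s$. This follows by backward induction on the round, because

$$(1-20\xi^2)\big(1-20(s-\xi^2)\big)\ge1-20s\qquad\text{for }\xi^2\le s\le s_0.$$

The two stopped transcripts are therefore within total variation $\sqrt{40s_0}=1/8$.

Let $F\in[0,1]$ be the average over $t$ of the probability of playing arm 1, given the history and $X_t=z$. Then $F\,\mathbb 1\{S_a\le s_0\}$ is a function of the stopped transcript, so $\mathbb E_aF\ge\mathbb E_1F-1/4$. The hypothesis also gives

$$2\Delta T(1-\mathbb E_1F)\le r(\nu,\mathcal E_1,z)\le\gamma T\Delta.$$

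Hence $\mathbb E_aF\ge1/2$, and $r(\nu,\mathcal E_a,z)\ge T\Delta/2$.

For the last claim, if the hypothesis fails, use $r_\nu\ge r(\nu,\mathcal E_1,\cdot)$. If it holds, the point $z$ alone contributes $\nu(z)T\Delta/2\ge\gamma E$. ∎

*Remark.* On $\mathbb H$, additive noise can be moved into the first coordinate of $\theta_{t,a}$. Averaging over the noise sequence shows that the adversarial lower bounds also hold when losses are observed exactly.

### C.2. Proof of Lemma 4.6

**The generations.** Place the codes $\mathcal U_1,\dots,\mathcal U_L$ in consecutive disjoint blocks of coordinates after the first. Draw $U_k$ uniformly from $\mathcal U_k$, independently, and put $v_k=e_1+U_1+\dots+U_k$. Define multisets by $H_0=\{e_1\}$ and

$$H_k=\big\{\,y+\langle y,v_{k-1}\rangle(u-U_k)\ :\ y\in H_{k-1},\ u\in\mathcal U_k\setminus\{U_k\}\big\}.$$

The points of $H_k$ lie in $\mathbb H$ and vanish on the blocks after $k$. For $y\in H_{k-1}$,

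$$\big\langle y+\langle y,v_{k-1}\rangle(u-U_k),\ v_k\big\rangle=\langle y,v_{k-1}\rangle\,\langle u,U_k\rangle .$$

By induction,

$$|\langle y,v_L\rangle|=|\langle y,v_k\rangle|\le\rho_k\qquad\text{for }y\in H_k. \tag{11}$$

Let $P=H_0\sqcup\dots\sqcup H_L$ and $Q_k=H_{k-1}\sqcup H_k$. Since $|H_k|=\prod_{i\le k}(n_i-1)$, we have $|P|\le m_L$ and $|Q_k|\le m_k$. For a multiset $Q$, write $[Q]$ for the measure giving mass $1/m_L$ to each element.

**Hiding the older generation.** Put $\tau_k=I-U_kv_{k-1}^\top$. These matrices are lower unitriangular and take finitely many values. Apply Lemma A.2 to all these values, with $\varepsilon\le1/n_k$ for every $k$. Draw $G$ uniformly from the resulting set $\mathcal G$, independently of the $U_k$. Lower unitriangular matrices preserve $\mathbb H$. We claim that

$$Z_k:=\frac1{m_L}\sum_{y\in H_{k-1}}\bar r_{[GQ_k]}(Gy)\qquad\text{satisfies}\qquad\mathbb EZ_k\le\frac{2\Psi_k}{n_k}. \tag{12}$$

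Condition on $U_1,\dots,U_{k-1}$. For $u\in\mathcal U_k$, put

$$H^u=\{y+\langle y,v_{k-1}\rangle u:\ y\in H_{k-1}\},\qquad\tilde Q=\bigsqcup_{u\in\mathcal U_k}H^u .$$

These multisets do not depend on $U_k$. For lower unitriangular $g$, define

$$f_u(g)=\frac1{m_L}\sum_{y\in H^u}\bar r_{[g\tilde Q]}(gy).$$

Then $f_u\ge0$ and $\sum_uf_u(g)=\bar R([g\tilde Q])\le\Psi_k$.

The matrix $\tau_k$ sends $y+\langle y,v_{k-1}\rangle u$ to $y+\langle y,v_{k-1}\rangle(u-U_k)$. It therefore maps $\tilde Q$ onto $Q_k$ and $H^{U_k}$ onto $H_{k-1}$, which means that $Z_k=f_{U_k}(G\tau_k)$. By the choice of $\mathcal G$,

$$\mathbb E[Z_k\mid U_k=u]\le\mathbb Ef_u(G)+\varepsilon\Psi_k.$$

Averaging over $u$ proves (12).

**The final population.** Take $\nu=[GP]$, $z=Ge_1$ and $v=G^{-\top}v_L$. By (11), $(z,v)$ is a peak of $\nu$, and $\nu(z)=1/m_L$.

Since $\nu\ge[GQ_k]$, we have $r_\nu(Gy)\le\bar r_{[GQ_k]}(Gy)$ for $y\in H_{k-1}$. For the last generation, use $\int r_\nu\,d\nu\le\Psi_L$. Together with (11), this gives

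$$\int r_\nu(y)\langle y,v\rangle^2d\nu(y)\le\sum_{k=1}^L\rho_{k-1}^2Z_k+\rho_L^2\Psi_L.$$

By (12), some realization satisfies (6). ∎

Restricting $\nu'$ to $\mathbb H$ can only decrease $\bar R$. In the applications below we may therefore bound $\Psi_k$ using the unrestricted durable regret.

### C.3. The adversarial regime

Let $L=\max\{0,\lfloor\log_4(d/22)\rfloor\}$, so that $2^L\ge\sqrt{d/88}$. For $1\le k\le L$, put $s_k=2^{L+1-k}$.

We use the codes of DeVore (2007). Over the field with $4s_k$ elements, choose $s_k^3$ polynomials of degree at most two, and take the normalized indicator vectors of their graphs. Two graphs share at most two points. This gives

$$d_k=16s_k^2,\qquad n_k=s_k^3,\qquad\mu_k=\frac1{2s_k}\le\frac14 .$$

If $L\ge1$, then $1+\sum_kd_k\le\frac{64}3\,4^L\le d$. In that case also $4^{L+1}\le d$, so $m_L=2^{3L(L+1)/2}\le d^{\log d}$. Both conclusions are trivial when $L=0$.

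Take $\Delta=(cKm_L/T)^{1/3}\le1/4$. For $\nu(z)=1/m_L$, both terms defining $E$ in Lemma 4.5 equal $(cK)^{1/3}(T/m_L)^{2/3}$.

Suppose that $\bar R(\nu)\le D(cK)^{1/3}N^{2/3}$ for every population of mass at least $1/m_L$. Then $\Psi_k\le DE\,m_k^{2/3}$. Since $\rho_k^2m_k^{2/3}=4^{-k}$, Lemmas 4.5 and 4.6 give

$$\gamma E\le DE\Big(\sum_{k=1}^L\frac{2\cdot4^{-(k-1)}}{s_k}+4^{-L}\Big)\le5\cdot2^{-L}DE .$$

Thus $D\gtrsim\sqrt d$, which completes Theorem 4.1. Under the hypotheses of Corollary 4.3(a) we may take $D=\kappa Ad^{1/3}$, so $\kappa\gtrsim d^{1/6}/A$. ∎

### C.4. The stochastic regime

Take $n_k=q^{L+1-k}$, $\mu_k=q^{-1/2}$ and $d_k=\lceil4qL\log q\rceil$. Then $1+\sum_kd_k\le5qL^2\log q\le d$.

To obtain the codes, draw $n_k$ independent normalized sign vectors. By Hoeffding's inequality, a given pair violates the bound $\mu_k$ with probability at most $2e^{-d_k/(2q)}\le2q^{-2L}$. There are fewer than $q^{2L}/2$ pairs, so the codes exist.

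With these choices, $\rho_{k-1}^2/n_k=\rho_L^2=q^{-L}$ and $m_L=q^{L(L+1)/2}$. The right side of (6) is therefore at most $(2L+1)q^{-L}\sup_\nu\bar R(\nu)$. The hypothesis on $T$ reads

$$T\Delta/m_L\ge q^L\,cK/\Delta^2, \tag{13}$$

so $E=cK/\Delta^2$. Lemma 4.5 now gives

$$\sup_\nu\bar R(\nu)\ge\frac{\gamma\,q^L}{2L+1}\cdot\frac{cK}{\Delta^2}. \tag{14}$$

**The limit (5).** Put $T'=T\Delta^3/(cK)$, and choose

$$L=\Big\lfloor\sqrt{2\log T'/\log d}\Big\rfloor-2,\qquad q=\Big\lfloor\frac d{5L^2\log d}\Big\rfloor .$$

Then $L\to\infty$, $q=d^{1-o(1)}$ and $q^{L(L+3)/2}\le d^{(L+2)^2/2}\le T'$. So (14) applies, and the logarithm of its right side is $(1-o(1))\sqrt{2\log d\log T}$. The upper bound matches, because $\log(d^{5/2}\Gamma)=O(\log d)=o(\ell)$. This completes Theorem 4.2.

**Proof of Corollary 4.3(b).** Keep these values of $q$ and $L$, and let $R^*$ bound the usual regret. Let $\kappa\ge1$ satisfy $r(\nu',\mathcal E_1,x)\le\kappa\,r(\nu,\mathcal E_1,x)$ for all $\nu\le\nu'$ in $\mathbb H$ and all $x$ in the support of $\nu$.

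Apply Lemma 4.6 to the function $r(\nu,\mathcal E_1,x)$, for which $\Psi_k\le\kappa R^*$. We obtain a population and a peak with

$$\int r(\nu,\mathcal E_1,y)\langle y,v\rangle^2d\nu(y)\le(2L+1)\,q^{-L}\kappa R^* .$$

By Lemma 4.5, either this integral exceeds $\gamma cK/\Delta^2$, or $R^*\ge T\Delta/(2m_L)$. The second alternative uses that individual regrets are nonnegative in stochastic environments. In both cases, using (13) in the second, $\kappa R^*$ is at least the right side of (14).

Since $\log R^*=O(\log d)$, we conclude that $\log\kappa\ge(1-o(1))\sqrt{2\log d\log T}$. Any smaller factor is therefore exceeded by some $\nu$, $\nu'$ and $x$. ∎
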